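# How Many Subsample Spectra Are Needed to Determine the Number of Components in Gaussian Factor Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods for the number of components in factor analysis (FA) and principal component analysis (PCA) work with the spectra of small random submatrices of an $n\times p$ data matrix. We determine how many such spectra are needed. We consider the Gaussian factor model with known noise variance, $p\asymp n$ and at most $R$ components, where $R$ is fixed. Each of $M$ independently drawn submatrices keeps a fraction $1/b$ of the rows and columns, with $b\to\infty$ and $b=O(\sqrt n)$. The indices are discarded, and each spectrum is summarized in $o(p/b)$ bits. The component strengths lie between $h\ge1$ and $\exp\sqrt{\lfloor p/b\rfloor}$, and no feature has leverage above $1/b$. For $M$ at most polynomial in $b$, we prove that the number of components can be estimated uniformly consistently if and only if $h\to\infty$ and $M/(1+b/h)^{2R}\to\infty$. In particular, no polynomial number of subsamples suffices at bounded signal strength, even above the phase transition. We also show that $(1+b/h)^{2r+2}$ is the threshold at which, for $h\to\infty$, a valid confidence interval can shrink to the true value $r<R$. The lower bounds account for the dependence created by drawing all submatrices from one dataset.

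## 1 Introduction

### 1.1 Motivation

The number of components in FA and PCA is rarely known, and an estimate of it should come with a measure of uncertainty. Jha and Barnett (2022) [11] proposed confidence intervals built from the eigenvalues of many submatrices of size $\lfloor n/b\rfloor\times\lfloor p/b\rfloor$. They recommend $b=\lfloor n^{1/3}\rfloor$, and their theory assumes component strengths of order at least $p^{1+\delta}$. By contrast, the full spectrum reveals a fixed component as soon as its strength exceeds $\sqrt{p/n}$ [2].

This leaves a large gap. A single submatrix reduces the strength of a well-spread component by a factor $b$, but many submatrices may recover some of the loss. We ask how far the signal assumption can be weakened by any method that uses $M$ subsample spectra.

### 1.2 Existing methods for estimating the number of components

Most methods use the whole data matrix. They include information criteria [1], thresholds derived from the Marchenko–Pastur law [6], and the bulk matching method of Ke, Ma, and Lin [13], which also gives an interval. Below the phase transition, Onatski, Moreira, and Hallin [20] found the power envelope for detection, and Jung, Chung, and Lee [12] estimated the rank when all spikes are equal. These results do not quantify the information lost by subsampling.

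### 1.3 Other related works

1. Dette and Rohde [5] proved the validity of an aspect-preserving bootstrap for linear spectral statistics. Chatterjee and Ledoux [4] proved concentration of the spectrum of a random submatrix. Dumitriu and Paquette [7] obtained joint central limit theorems for overlapping Wishart matrices. We need total variation bounds for a polynomially growing number of overlapping submatrices.

2. Bhattacharjee et al. [3] approximate eigenvalues from a random submatrix, and Li, Nguyen, and Woodruff [15] prove lower bounds for matrix sketches. There the resource is the size of the sample or sketch. Here the submatrices may jointly cover every entry many times.

3. Our proofs draw on several known ideas. Unbiased polynomial estimation of spectral moments appears in Kong and Valiant [14]. Moment matching gives order-dependent rates for finite mixtures [8]. Zonal polynomials are classical for Wishart matrices [17]. The graph expansion in Appendix A.5 is standard [10], and Hsieh et al. [9] recently obtained total variation results for single subgraph statistics under low-degree hypotheses.

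### 1.4 Overview

Under the assumptions of Section 2.1, and for $M$ at most polynomial in $b$, we show that up to $R$ components of strength at least $h$ can be counted consistently exactly when
$$h\to\infty\qquad\text{and}\qquad M\gg(1+b/h)^{2R}. \tag{1}$$

The exponent has a simple source. The product $\theta_1\cdots\theta_R$ of the strengths vanishes precisely when there are fewer than $R$ components. In one submatrix this product can be as small as $(h/b)^R$, and it is measured with noise of order one. The lower bound shows that nothing of lower degree helps.

The main difficulty is dependence. Once $M\gg b^2$, a typical entry is used many times. We show that the subsampling distribution is determined, up to a small Hellinger error, by finitely many low-degree polynomials of the data. We then construct models with different numbers of components under which these polynomials have nearly the same joint law.

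*Organization of the paper.* Our contributions are: i) an estimator that succeeds under (1); ii) a comparison inequality for dependent subsample spectra; iii) matching lower bounds for estimators and confidence intervals. Section 2 gives the setting and the estimator, Section 3 the results, and Section 4 a discussion. The Appendix contains the remaining proofs.

## 2 Methods

### 2.1 Notations and preliminaries

We write $a_n\gg b_n$ when $a_n/b_n\to\infty$, and $(n)_k=n(n-1)\cdots(n-k+1)$. The $k$th elementary symmetric function of a vector, or of the eigenvalues of a matrix, is $e_k$. Total variation distance is $d_{TV}$. Constants $C$ may change between lines and do not depend on $n$. Bounds are asserted for all large $n$.

Fix $R\ge1$. The data matrix is
$$X=Z\Theta^{1/2}\Lambda^\top+E,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_r),\qquad 0\le r\le R,$$
with $\theta_1\ge\dots\ge\theta_r$. We put $\theta_j=0$ for $j>r$.

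- **A.1** (*Normality*) The $n\times r$ matrix $Z$ and the $n\times p$ matrix $E$ have independent standard normal entries, and $\Lambda^\top\Lambda=I_r$.
- **A.2** (*Dimensions*) $p/n\to\gamma\in(0,\infty)$. The integer $b$ satisfies $b\to\infty$ and $b=O(\sqrt n)$. Put $m=\lfloor n/b\rfloor$ and $q=\lfloor p/b\rfloor$.
- **A.3** (*Signal strength*) For a known sequence $h\in[1,e^{\sqrt q}]$, we have $h\le\theta_j\le e^{\sqrt q}$ for $j\le r$.
- **A.4** (*Leverage*) Each row of $\Lambda$ has squared norm at most $1/b$.
- **A.5** (*Subsampling*) The sets $S_t\subset[n]$ and $T_t\subset[p]$, $t\le M$, have sizes $m$ and $q$. They are uniform, mutually independent, and independent of $X$.
- **A.6** (*Records*) The statistician chooses in advance a function $f$ of the singular values, taking $N$ values with $\log N=o(q)$. Only the records $\zeta_t=f(X_{S_t,T_t})$, $t\le M$, are observed.

Let $\mathcal P_r$ be the class of models with exactly $r$ components satisfying A.1, A.3 and A.4. A *procedure* is a choice of $f$ together with any function of $\zeta=(\zeta_1,\dots,\zeta_M)$.

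Assumption A.4 requires each component to be spread over at least $b$ features. Assumption A.6 allows $o(q/\log n)$ eigenvalues to be kept with $O(\log n)$ bits each. It also allows the whole spectrum of the subsample covariance in a bounded window, rounded to any mesh much larger than $1/q$.

### 2.2 Subsampling algorithm

For an $m\times q$ matrix $A$, define
$$\psi_k(A)=\sum_{j=0}^k\frac{(-1)^j}{j!}(m-k+j)_j\,(q-k+j)_j\,e_{k-j}(A^\top A).$$
This is a function of the singular values. The same formula defines $\psi_k$ in other dimensions.

**Algorithm 1.** Input: an integer $r_0\in\{0,\dots,R-1\}$.

1. For each submatrix and each $k\le r_0+1$, compute
$$\bar\psi_k=\frac{(p)_k}{(q)_k(m)_k}\,\psi_k(X_{S_t,T_t}).$$
Record it rounded to an integer and clipped to $[-Q,Q]$, where $Q=\lceil\exp(q^{2/3})\rceil$.
2. Let $\hat e_k$ be the average of these $M$ records, and put $\hat e_0=1$.
3. Let $\hat r$ be the first $k\in\{0,\dots,r_0\}$ with $\hat e_{k+1}<2^{-R-1}h\,\hat e_k$. If there is none, put $\hat r=r_0+1$.
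4. Return the interval $\{\hat r\}$ if $\hat r\le r_0$, and $\{r_0+1,\dots,R\}$ otherwise.

Here $\log N=O(q^{2/3})$, so A.6 holds.

## 3 Theoretical results

### 3.1 Accuracy of the subsample averages

**Proposition 3.1.** *Let $\Pi_k=\prod_{j\le k}\max(\theta_j,h)$. Uniformly over $\bigcup_{r\le R}\mathcal P_r$, for $1\le k\le r_0+1$,*
$$\mathbb E|\hat e_k-e_k(\theta)|\le C\,\Pi_k\left\{h^{-1}+n^{-1/2}+M^{-1/2}(1+b/h)^k\right\}.$$

*Proof.* See Appendix A.2.

### 3.2 Reduction to polynomials of low degree

Call a function of an $m\times q$ matrix *invariant* if it depends only on the singular values. Under the standard Gaussian law $P_0$, the invariant functions have an orthonormal basis of generalized Laguerre polynomials $\varphi_\kappa$. They are indexed by partitions $\kappa$, and $\varphi_\kappa$ has degree $2|\kappa|$.

Write $\langle g\rangle$ for the average of $g(X_{S,T})$ over all $(S,T)$, with $X$ fixed. For a fixed integer $k\ge1$, put
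$$Y=(\langle\varphi_\kappa\rangle)_{0<|\kappa|<k}.$$

Consider $X=\Xi+E$, where the random signal $\Xi$ has rank at most $R$ and is independent of $E$. For $\tau\in[1/b,1]$, say that $\Xi$ has *size $\tau$* if
$$\mathbb E\big(\|\Xi_{S,T}\|_F^2/q\big)^d\le C_d\,\tau^d\qquad\text{for every } d\ge1.$$

**Proposition 3.2.** *Let $\Xi$ and $\Xi'$ have size $\tau$. Let $(Y,\zeta)$ and $(Y',\zeta')$ be the corresponding statistics, for any $f$ satisfying A.6. Then*
$$d_{TV}(\zeta,\zeta')\le d_{TV}(Y,Y')+C(M\tau^{2k})^{1/2}.$$
*Moreover, if $\tau\to0$, $M\tau^{2k}=O(1)$ and $\limsup d_{TV}(Y,Y')<1$, then $\limsup d_{TV}(\zeta,\zeta')<1$.*

*Proof.* See Appendix A.3.

### 3.3 Models that low-degree polynomials cannot separate

**Proposition 3.3.** *Let $0\le r<r'\le R$, $k=r+1$ and $\varepsilon>0$. Suppose $h\to\infty$ and $h=o(b)$. There are priors on $\mathcal P_r$ and $\mathcal P_{r'}$, with signals of size $h/b$, such that $\limsup d_{TV}(Y,Y')\le\varepsilon$.*

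**Proposition 3.4.** *Let $h$ be bounded and let $k$ be any fixed integer. There is a prior on $\mathcal P_1$, with signal of size $1/b$, such that $\limsup d_{TV}(Y,Y')<1$, where $Y$ is computed under pure noise.*

*Proof.* See Appendices A.4 and A.5.

### 3.4 Confidence intervals and the number of subsamples

**Theorem 3.5** (Confidence intervals). *Assume A.1–A.6 and fix $0\le r<R$.*

*(a) Suppose $h\to\infty$ and $M\gg(1+b/h)^{2r+2}$. Algorithm 1 with $r_0=r$ has coverage tending to one uniformly over $\bigcup_{s\le R}\mathcal P_s$. Uniformly over $\bigcup_{s\le r}\mathcal P_s$, with probability tending to one, its interval contains only the true value.*

*(b) Suppose $M=o((b/h)^{2r+2})$. Let $I$ be any interval procedure with uniform asymptotic coverage at least $1-\alpha$ on $\mathcal P_r\cup\mathcal P_R$. Then*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_r}P\big(\{r,r+1,\dots,R\}\subset I\big)\ge1-2\alpha.$$

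*Proof.* (a) Let $s$ be the true number of components. Proposition 3.1 gives $\hat e_k=e_k(\theta)+o_P(\Pi_k)$ uniformly, for $k\le r+1$. For $1\le k\le s$ we have $\Pi_k\le e_k(\theta)\le2^R\Pi_k$, and hence $e_k(\theta)/e_{k-1}(\theta)\ge2^{-R}h$. On the other hand, $e_{s+1}(\theta)=0$ and $\Pi_{s+1}=h\Pi_s$. Thus $\hat r=\min(s,r+1)$ with probability tending to one.

(b) Increasing $h$ shrinks the classes. We may therefore multiply $h$ by a slowly diverging factor and assume $h\to\infty$, while keeping $M=o((b/h)^{2r+2})$. Then $h=o(b)$. Propositions 3.2 and 3.3 give priors on $\mathcal P_r$ and $\mathcal P_R$ with $d_{TV}(\zeta,\zeta')\le\varepsilon+o(1)$. Under the first prior, $I$ contains both $r$ and $R$ with probability at least $1-2\alpha-\varepsilon-o(1)$. Let $\varepsilon\to0$. ∎

**Theorem 3.6** (Number of subsamples). *Assume A.1–A.6, and let $M\le b^K$ for a fixed $K$. There is a procedure $\hat r$ with*
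$$\max_{r\le R}\ \sup_{P\in\mathcal P_r}P(\hat r\ne r)\to0$$
*if and only if $h\to\infty$ and $M\gg(1+b/h)^{2R}$.*

*Proof.* Sufficiency is Theorem 3.5(a) with $r=R-1$. If the conditions fail, one of three cases holds along a subsequence.

*Case 1: $h$ is bounded.* Choose $k>K/2$. By Propositions 3.2 and 3.4, no consistent test separates $\mathcal P_0$ from $\mathcal P_1$.

*Case 2: $M$ is bounded.* Take one component with equal loadings on $b$ features. Each $T_t$ misses these features with probability tending to $e^{-1}$. With probability bounded away from zero, all records therefore coincide with those obtained from $E$ alone.

*Case 3: $h\to\infty$, $M\to\infty$ and $M=O((1+b/h)^{2R})$.* Then $h=o(b)$ and $M(h/b)^{2R}=O(1)$. Apply Proposition 3.3 with $r=R-1$, $r'=R$ and $\varepsilon=1/2$. By the second part of Proposition 3.2, no consistent test separates $\mathcal P_{R-1}$ from $\mathcal P_R$. ∎

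**Remark 3.7.** Take $b=\lfloor n^{1/3}\rfloor$ as in [11], and let $M\to\infty$ be at most polynomial in $n$. In our setting, strengths of order $p^{1+\delta}$ can be lowered to
$$h\gg\max\{1,\ n^{1/3}M^{-1/(2R)}\},$$
and no further. For $h=n^{o(1)}$ tending to infinity, the threshold for $M$ is $n^{2R/3-o(1)}$.

**Remark 3.8.** Case 1 holds for every bounded $h$, however far above the phase transition. At such strengths the full spectrum detects a component consistently, while polynomially many subsample spectra do not.

## 4 Discussion

Ruling out each further component multiplies the required number of subsamples by $(1+b/h)^2$. Below the threshold in Theorem 3.5(b), a valid interval cannot, in the worst case, reliably exclude any larger number of components.

The lower bounds use independent draws, discarded indices and finite records. The submatrices in [11] are described both as conditionally independent given $X$ and as non-overlapping. We treat the first design, and our results do not cover disjoint blocks. The algorithm in [11] also centers its interval with a pilot estimate from the full matrix. Such an estimate is information beyond A.6, so our bounds concern what the subsample spectra alone can supply. Disjoint blocks, and loadings that violate A.4, remain open.

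## Appendix

### A.1 Gaussian preliminaries

We use four published results. Here $\|\cdot\|_d$ is an $L^d$ norm, and $\|A\|$ is the operator norm of a matrix.

**(G1)** A polynomial of degree $j$ in standard normal variables satisfies $\|g\|_d\le(d-1)^{j/2}\|g\|_2$ for $d\ge2$ [10]. Consequently, if polynomials of bounded degree tend to zero in $L^2$, they and their gradients tend to zero in every $L^d$.

**(G2)** For a smooth function of standard normal variables, $\|g-\mathbb Eg\|_d\le C\sqrt d\,\||\nabla g|\|_d$ for $d\ge2$ [21].

**(G3)** Let $F_n$ be vectors of fixed dimension whose entries are polynomials of bounded degree in standard normal variables. If $F_n$ converges in law and $\liminf\mathbb E\det(\nabla F_n\nabla F_n^\top)>0$, then it converges in total variation [18, Theorem 4.1]. Centering and appending an independent normal coordinate reduce this to the form stated there.

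**(G4)** For a polynomial $g$, put $\mathcal Bg(A)=\mathbb Eg(A+E)=e^{\Delta/2}g(A)$, extended to complex $A$. Hermite expansion gives $\mathbb Eg(E)^2=\mathbb E|\mathcal Bg(W)|^2$, where $W$ has independent standard complex normal entries. Let $s_l(A)=\operatorname{tr}A^l$ and $s_\mu=\prod_is_{\mu_i}$. For partitions with at most $\min(m,q)$ parts,
$$\mathcal B\varphi_\kappa(A)=\frac{Z_\kappa(A^\top A)}{\sqrt{[m]_\kappa[q]_\kappa}},\qquad [m]_\kappa=\prod_{(i,l)\in\kappa}(m+2l-i-1).$$
The normalized zonal polynomials $Z_\kappa$ do not depend on $m$ or $q$, and
$$\sum_{|\kappa|=j}|Z_\kappa|^2=\sum_{|\mu|=j}\frac{|s_\mu|^2}{\prod_l(2l)^{n_l}n_l!},$$
where $n_l$ counts the parts of $\mu$ equal to $l$. These are the Laguerre orthogonality relations [17, §7.6] and the zonal Cauchy identity [16, Chapters VI–VII].

Put $\tilde s_\mu(A)=e^{-\Delta/2}s_\mu(A^\top A)$. For fixed $j$, the $\tilde s_\mu$ with $|\mu|=j$ span the same space as the $\varphi_\kappa$ with $|\kappa|=j$.

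In the next two lemmas, $\Xi$ is a deterministic $m\times q$ matrix, $E\sim P_0$, and $O$ is an $a\times a'$ rectangle of entries.

**Lemma A.1.** *Let $1\le j\le\min(m,q)/2$ and $w=\|\Xi\|_F^2+a+a'+j$. For a constant $C_0$ depending only on $\gamma$,*
$$\sum_{|\kappa|=j}\mathbb E\big(\mathbb E[\varphi_\kappa(\Xi+E)\mid E_O]\big)^2\le(C_0w/q)^{2j}. \tag{2}$$
*For $|\mu|=j$,*
$$\operatorname{Var}\,\mathbb E[\tilde s_\mu(\Xi+E)\mid E_O]\le C_\mu w^{2j-2}(w+aa'). \tag{3}$$

*Proof.* Let $W$ be standard complex normal on $O$ and zero elsewhere. Put $A=\Xi+W$ and $P_l=s_l(A^\top A)$. Apply the isometry in (G4) to the variables $E_O$, and use $[m]_\kappa[q]_\kappa\ge(mq/4)^j$. The left side of (2) is then at most
$$\Big(\frac4{mq}\Big)^j\sum_{|\mu|=j}\frac{\mathbb E\prod_l|P_l|^{2n_l}}{\prod_l(2l)^{n_l}n_l!}. \tag{4}$$

Since $P_l$ is holomorphic in $W$, we have $\mathbb EP_l=s_l(\Xi^\top\Xi)\le w^l$. Also,
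$$|\nabla P_l|\le Cl\,\|A\|_F\|A\|^{2l-2}.$$
With $V=\sqrt w+\|W\|$, we have $\|A\|\le V$ and $\|A\|_F\le\sqrt w\,V$. The usual Gaussian operator norm bound gives $\|V\|_{4j}\le C\sqrt w$. Hence (G2), with $d=2j/l$, yields
$$\|P_l\|_{2j/l}^2\le2jl\,(Cw)^{2l}.$$
Because $\sum_l ln_l=j$, Hölder's inequality bounds the sum in (4) by
$$(Cw)^{2j}\sum_{|\mu|=j}\prod_l\frac{j^{n_l}}{n_l!}=(Cw)^{2j}\,[z^j]\,e^{jz/(1-z)}\le(Cw)^{2j}(2e)^j.$$
The last step evaluates the series at $z=1/2$. This proves (2).

For (3), use $\|A\|_F\le\sqrt w+\|W\|_F$ instead. For fixed $d$ and $l$, (G2) gives
$$\|P_l-\mathbb EP_l\|_d\le Cw^{l-1}(w+aa')^{1/2}.$$
The variance in (3) equals $\mathbb E|\prod_iP_{\mu_i}-\prod_i\mathbb EP_{\mu_i}|^2$. Telescoping the product and applying Hölder's inequality completes the proof. ∎

Put $D=\lfloor\delta q\rfloor$. Here $\delta>0$ is a sufficiently small constant depending only on $\gamma$. In particular, we require $4C_0\delta\le1/2$ and $2D\le\min(m,q)$.

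**Lemma A.2.** *Let $g$ be invariant with $|g|\le1$, and let $g^{\rm hi}$ be its projection on the $\varphi_\kappa$ with $|\kappa|>D$. Suppose $\operatorname{rank}\Xi\le R$ and $\|\Xi\|_F^2\le D$. Then $\mathbb Eg^{\rm hi}(\Xi+E)^2\le C^D$. If also $a,a'\le D$, then*
$$\mathbb E\big(\mathbb E[g^{\rm hi}(\Xi+E)\mid E_O]\big)^2\le e^{-D}.$$

*Proof.* By (G1), $\|g^{\rm hi}\|_4\le1+3^D$ under $P_0$. The likelihood ratio $\varrho$ of $\Xi+E$ to $E$ satisfies $\|\varrho\|_d\le e^{(d-1)D/2}$. Cauchy–Schwarz gives the first claim.

Choose row and column subspaces of dimension $2D$ that contain the coordinate directions of $O$ and the corresponding ranges of $\Xi$. By invariance, we may rotate them to the upper left $2D\times2D$ corner. Let $G$ be the $P_0$-conditional expectation of $g^{\rm hi}$ given that corner.

By (G4), this conditioning sends $\varphi_\kappa$ to $\rho_\kappa$ times the corresponding basis element for the corner, where
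$$\rho_\kappa^2=\frac{[2D]_\kappa^2}{[m]_\kappa[q]_\kappa}.$$
It sends $\varphi_\kappa$ to zero if $\kappa$ has more than $2D$ parts. Otherwise, each box contributes a factor at most one to $\rho_\kappa^2$. Retaining a subpartition with $D$ boxes gives $\rho_\kappa^2\le(16D^2/mq)^D$ for $|\kappa|>D$. Thus $\|G\|_2\le(C\delta)^D$.

By Jensen's and Hölder's inequalities, the required expectation is at most
$$\mathbb E_{P_0}\varrho G^2\le\|\varrho\|_4\|G\|_2\|G\|_4\le e^{3D/2}(C\delta)^D(1+3^D).$$
This is at most $e^{-D}$ when $\delta$ is small. ∎

### A.2 Proof of Proposition 3.1

By Cauchy–Binet, $e_k(A^\top A)$ is the sum of the squared $k\times k$ minors of $A$. Consequently,
$$\Delta e_k=2(m-k+1)(q-k+1)e_{k-1},\qquad \psi_k=e^{-\Delta/2}e_k.$$
So $\psi_k$ is a sum of one fixed polynomial over all $k\times k$ submatrices. Each of these lies in $X_{S,T}$ with probability $(m)_k(q)_k/\{(n)_k(p)_k\}$. Therefore
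$$\langle\bar\psi_k\rangle=\psi_k(X)/(n)_k. \tag{5}$$

We next show that, for any loadings, any nonnegative strengths and any $g\ge1$,
$$\mathbb E\frac{\psi_k(X)}{(n)_k}=e_k(\theta),\qquad \operatorname{Var}\frac{\psi_k(X)}{(n)_k}\le C(g^{-2}+n^{-1})\prod_{j\le k}\max(\theta_j,g)^2. \tag{6}$$

Rotate so that the columns are $x_j=\sqrt{1+\theta_j}\,\xi_j$, with independent standard normal vectors $\xi_j$. Define the symmetric multilinear form
$$\mathcal D(A_1,\dots,A_l)=\sum_{\pi\in\mathfrak S_l}\operatorname{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}\prod_{j\in c}A_j.$$
The Gram determinant of the columns in a set $J$ is $\mathcal D(x_jx_j^\top:j\in J)$. Applying $e^{-\Delta/2}$ replaces each $x_jx_j^\top$ by
$$x_jx_j^\top-I=\theta_jI+(1+\theta_j)(\xi_j\xi_j^\top-I).$$
Since $\mathcal D(A_1,\dots,A_l,I)=(n-l)\mathcal D(A_1,\dots,A_l)$, we obtain
$$\frac{\psi_k(X)}{(n)_k}=\sum_{|J|\le k}\frac{e_{k-|J|}(\theta_{J^c})\prod_{j\in J}(1+\theta_j)}{(n)_{|J|}}\,\mathcal D_J,\qquad \mathcal D_J=\mathcal D(\xi_j\xi_j^\top-I:j\in J).$$

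The $\mathcal D_J$ are orthogonal, and $\mathcal D_\emptyset=1$. The covariance operator of $\xi_j\xi_j^\top-I$ is at most twice the identity. The trace of a product of $l$ such matrices therefore has second moment at most $(2n)^l$, and $\mathbb E\mathcal D_J^2\le Cn^{|J|}$.

Suppose $J$ has $l_1$ elements in $[R]$ and $l_0$ outside it. There are $O(n^{l_0})$ such sets, and the numerator of each coefficient is at most $Cg^{-l_0}\prod_{j\le k}\max(\theta_j,g)$. Together they contribute at most $Cn^{-l_1}g^{-2l_0}\prod_{j\le k}\max(\theta_j,g)^2$ to the variance. Summing over $l_0+l_1\ge1$ proves (6).

Given $(S,T)$, the submatrix follows a factor model with strengths at most $\theta_j\|\Lambda_T\|_F^2$. By A.4, $b\|\Lambda_T\|_F^2$ is a sum, sampled without replacement, of numbers in $[0,1]$, and its mean is at most $R$. It therefore has bounded moments of all orders. Applying (6) to the submatrix with $g=1$ gives
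$$\mathbb E\bar\psi_k^2\le C\prod_{j\le k}(b+\theta_j)^2\le C(1+b/h)^{2k}\Pi_k^2.$$

Before rounding, the Monte Carlo error thus has second moment at most $CM^{-1}(1+b/h)^{2k}\Pi_k^2$. Rounding and clipping add an $L^1$ error of at most $1+\mathbb E\bar\psi_k^2/Q\le2\le2\Pi_k/h$, by A.3. Combine these bounds with (5), and with (6) for $g=h$. ∎

### A.3 Proof of Proposition 3.2

*Step 1: overlaps.* Draw two independent index pairs $(S,T)$ and $(S',T')$. Their overlap $O$ has dimensions $a=|S\cap S'|$ and $a'=|T\cap T'|$. Hypergeometric moment bounds, a union bound, and $q\ge b/C$ give
$$\|(a+a'+1)/q\|_d\le C_d/b,\qquad P\{\max(a,a')>D\}\le(C/b)^D. \tag{7}$$

Let $\mathcal F$ be generated by $\Xi$, the four index sets and $E_O$. Given $\mathcal F$, the two submatrices are independent. Hence, for any function $g$ of the indices, $\Xi$ and the submatrix,
$$\mathbb E[\langle g\rangle^2\mid\Xi]\le\mathbb E\big[(\mathbb E[g(X_{S,T})\mid\mathcal F])^2\mid\Xi\big]. \tag{8}$$
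Indeed, the left side is the mean of a product of two identically distributed conditional expectations.

*Step 2: decomposition.* Let $f_i$ be the indicator of $\{f=i\}$, and put $\omega_i=\mathbb E_{P_0}f_i$. Cells with $\omega_i=0$ almost surely never occur and can be dropped. Given $X$, the records are independent with probabilities $\pi_i=\langle f_i\rangle$.

Split $f_i=f_i^{\rm lo}+f_i^{\rm mid}+f_i^{\rm hi}$ according to $|\kappa|<k$, $k\le|\kappa|\le D$ and $|\kappa|>D$. Put $\chi=\mathbf 1\{\|\Xi_{S,T}\|_F^2\le D\}$. Then $\pi_i=\ell_i+u_i+v_i$, where
$$\ell_i=\langle f_i^{\rm lo}\rangle,\qquad u_i=\langle\chi f_i^{\rm mid}\rangle,\qquad v_i=\langle\chi f_i^{\rm hi}\rangle+\langle(1-\chi)(f_i-f_i^{\rm lo})\rangle.$$
The vector $\ell$ is a function of $Y$.

Write $\hat f_i(\kappa)$ for the Laguerre coefficients of $f_i$. The functions $f_i/\sqrt{\omega_i}$ are orthonormal, so Bessel's inequality gives
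$$\sum_i\omega_i^{-1}\Big(\sum_\kappa\hat f_i(\kappa)y_\kappa\Big)^2\le\sum_\kappa y_\kappa^2 \tag{9}$$
for every finitely supported $y$.

*Step 3: middle degrees.* Let $w_j=\|\Xi_{S,T}\|_F^2+a+a'+j$. By (8), (9) and (2),
$$\mathbb E\sum_i\frac{u_i^2}{\omega_i}\le\mathbb E\,\chi\sum_{j=k}^D(C_0w_j/q)^{2j}.$$
If $\chi=1$ and $a,a'\le D$, every ratio $C_0w_j/q$ is at most $1/2$. The sum is then at most
$$\sum_{j\ge k}(C_0w_j/q)^{2k}4^{k-j}\le C(w_1/q)^{2k}.$$
If $\chi=1$ and the overlap is larger, the sum is at most $C^D$. By (7) and $b\to\infty$, this case contributes at most $e^{-D}$. Thus
$$\mathbb E\sum_iu_i^2/\omega_i\le C\tau^{2k}. \tag{10}$$

*Step 4: high degrees and truncation.* Lemma A.2, (7) and (8) give $\mathbb E\langle\chi f_i^{\rm hi}\rangle^2\le2e^{-D}$. The total $L^1$ contribution of these terms is at most $2Ne^{-D/2}$. This is at most $C\tau^{2k}$, because $\log N=o(q)$ and $q\ge b/C$.

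By Cauchy–Schwarz and (9), $\sum_i|f_i^{\rm lo}|\le(\sum_{|\kappa|<k}\varphi_\kappa^2)^{1/2}$. Evaluated at $X_{S,T}$, the right side has bounded second moment, by (2) with $O$ the whole submatrix. Markov's inequality gives $P(\chi=0)\le C\tau^{4k}$. Another application of Cauchy–Schwarz yields
$$\mathbb E\sum_i|v_i|\le C\tau^{2k}. \tag{11}$$

*Step 5: cells where $\ell$ is small.* Let $\mathcal I=\{i:\ell_i<\omega_i/2\}$. The quantity $\ell_i/\omega_i-1$ is the $P_0$-average of $\sum_\kappa Y_\kappa\varphi_\kappa$ over cell $i$. Jensen's inequality and (G1) therefore give $\sum_{i\in\mathcal I}\omega_i\le C|Y|^{2k}$.

Given $\Xi$, the vector $Y$ is a polynomial of bounded degree in $E$. By (G1), (8) and (2),
$$\mathbb E|Y|^{2k}\le C\,\mathbb E\Big(\sum_{j=1}^{k-1}(C_0w_j/q)^{2j}\Big)^k\le C\tau^{2k}.$$
Consequently,
$$\mathbb E\sum_{i\in\mathcal I}\omega_i\le C\tau^{2k}. \tag{12}$$

*Step 6: coupling.* Couple the two models so that $P(Y\ne Y')=d_{TV}(Y,Y')$. On $\{Y=Y'\}$ we have $\ell=\ell'$. For $i\notin\mathcal I$,
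$$(\sqrt{\pi_i}-\sqrt{\ell_i})^2\le\min\{(\pi_i-\ell_i)^2/\ell_i,\ |\pi_i-\ell_i|\}\le8u_i^2/\omega_i+2|v_i|,$$
and likewise for $\pi_i'$. For $i\in\mathcal I$, use
$$(\sqrt{\pi_i}-\sqrt{\pi_i'})^2\le|u_i|+|u_i'|+|v_i|+|v_i'|,\qquad |u_i|\le\omega_i+u_i^2/\omega_i.$$
Put $d_H^2=\sum_i(\sqrt{\pi_i}-\sqrt{\pi_i'})^2$. Then (10)–(12) give
$$\mathbb E\big[d_H^2\mathbf 1\{Y=Y'\}\big]\le C\tau^{2k}.$$

Given $(X,X')$, the total variation distance between the two record vectors is at most
$$\{1-(1-d_H^2/2)^{2M}\}^{1/2}\le(Md_H^2)^{1/2}.$$
Averaging proves the first assertion.

Under the hypotheses of the second assertion, Markov's inequality shows that $\{Y=Y',\ d_H^2\le C'\tau^{2k}\}$ has probability bounded away from zero for a large constant $C'$. On this event $(1-d_H^2/2)^{2M}$ is also bounded away from zero. The second assertion follows. ∎

### A.4 Proof of Proposition 3.3

The idea is to randomize an $r$-component model so that its low-degree statistics have a density. Much weaker additional components then change their law only slightly. If $r=0$, the vector $Y$ is empty, and the loadings in Step 2 with only rows of the second kind suffice. Assume $r\ge1$.

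*Step 1: a map of full rank.* Put $\Gamma_0=\operatorname{diag}(1,\dots,r)$. The functions $s_\mu$ with $1\le|\mu|\le r$ are linearly independent on symmetric $r\times r$ matrices. Let $\mathcal V$ be their span.

As $x$ ranges over $\mathbb R^r$, the spectrum of $\Gamma_0+xx^\top$ takes every value $\lambda_1<\dots<\lambda_r$ with $i<\lambda_i<i+1$ for $i<r$ and $\lambda_r>r$. To see this, take
$$x_i^2=-\frac{\prod_j(i-\lambda_j)}{\prod_{j\ne i}(i-j)}>0.$$
These spectra form an open set. So $x\mapsto g(\Gamma_0+xx^\top)$ is nonconstant for each nonzero $g\in\mathcal V$. As $\mathcal V$ is finite dimensional, there are points $x_1^*,\dots,x_J^*$ such that no such function has zero gradient at all of them.

Let $\nu_1,\dots,\nu_J$ be independent Poisson variables of mean $\lambda$. For $x=(x_1,\dots,x_J)$, define
$$\Gamma=\Gamma_0+\sum_l\nu_lx_lx_l^\top,\qquad \Psi(x)=\big(\mathbb E_\nu s_\mu(\Gamma)\big)_{1\le|\mu|\le r}.$$
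The map $\Psi$ is polynomial, and
$$\nabla_{x_l}\Psi_\mu=\lambda\,\nabla_{x_l}s_\mu(\Gamma_0+x_lx_l^\top)+O(\lambda^2).$$
Fix $\lambda>0$ small enough that $\nabla\Psi(x^*)$ is surjective. Then $\det(\nabla\Psi\nabla\Psi^\top)$ is a nonzero polynomial.

Let the $x_l$ be independent $N(0,\sigma^2I_r)$, with $\sigma$ so small that $P(\max_l|x_l|>1)\le\varepsilon/4$. We may assume $\varepsilon<1$. Define $\Psi^\eta$ like $\Psi$, with $\Gamma\oplus\eta I_{r'-r}$ in place of $\Gamma$. Its coefficients tend to those of $\Psi$ as $\eta\to0$. By (G3), we can fix $\eta\in(0,1)$ such that
$$d_{TV}(\Psi(x),\Psi^\eta(x))\le\varepsilon/4$$
and $\det(\nabla\Psi^\eta(\nabla\Psi^\eta)^\top)$ is nonzero. Put $H=h/\eta$.

*Step 2: the priors.* Let $N_0=\lfloor p/(2R)\rfloor$, and let $\mathbf e_i$ denote the coordinate vectors. Form a $p\times r'$ matrix $L'$ with

- $N_0$ rows equal to $\sqrt{iH/N_0}\,\mathbf e_i$ for each $i\le r$;
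- $N_0$ rows equal to $\sqrt{h/N_0}\,\mathbf e_i$ for each $r<i\le r'$;
- $\lfloor\lambda b\rfloor$ rows equal to $\sqrt{H/b}\,(x_l,0)$ for each $l\le J$;
- all remaining rows zero.

Let $L$ consist of the first $r$ columns of $L'$. The signals are $ZL^\top$ and $Z'L'^\top$. By rotational invariance of the scores, these are factor models whose strengths are the eigenvalues of $L^\top L$ and of $L'^\top L'=L^\top L\oplus hI$.

We have $L^\top L\succeq H\Gamma_0$. The leverage of a row $L_j$ is $L_j^\top(L^\top L)^{-1}L_j$, and similarly for $L'$. It is at most $1/N_0$ for the first two kinds of row, and at most $|x_l|^2/b$ for the third. On $\{\max_l|x_l|\le1\}$, all strengths lie in $[h,CH]$. The two models then belong to $\mathcal P_r$ and $\mathcal P_{r'}$.

Let $\Gamma_T=(b/H)L_T^\top L_T$. The numbers of sampled rows of the third kind converge to independent Poisson variables, with all moments. The other counts, divided by $N_0/b$, converge to one in every $L^d$. Hence, for fixed $x$, the moments of $\Gamma_T$ converge to those of $\Gamma$. For $L'$ the limit is $\Gamma\oplus\eta I$. Since $\|\Xi_{S,T}\|_F^2\le\|Z_S\|_F^2\|L_T\|_F^2$, both signals have size $h/b$.

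*Step 3: convergence.* The vector $Y$ is an invertible linear transform of
$$\tilde Y_\mu=\langle\tilde s_\mu\rangle/(mH/b)^{|\mu|},\qquad 1\le|\mu|\le r.$$
By the definition of $\tilde s_\mu$,
$$\mathbb E[\tilde Y_\mu\mid x,Z]=\big\langle s_\mu(m^{-1}Z_S^\top Z_S\,\Gamma_T)\big\rangle.$$
This tends to $\Psi_\mu(x)$ in $L^2$, because $m^{-1}Z_S^\top Z_S\to I$ in every $L^d$.

Apply (8) to $\tilde s_\mu-\mathbb E[\tilde s_\mu\mid\Xi,S,T]$, and then use (3). In this application $\|w\|_d\le C_d\,mH/b$ and $\|aa'\|_d\le C_d(m/b)^2$. Therefore
$$\mathbb E\operatorname{Var}(\tilde Y_\mu\mid x,Z)\le C\Big(\frac b{mH}+\frac1{H^2}\Big)\to0.$$
Thus $\tilde Y\to\Psi(x)$ in $L^2$. In the same way, $\tilde Y'\to\Psi^\eta(x)$.

These vectors are polynomials of bounded degree in Gaussian variables. By (G1) and (G3), both limits hold in total variation. Finally, condition both priors on $\max_l|x_l|\le1$. This preserves the size condition and adds at most $\varepsilon/2$ to the distance. ∎

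### A.5 Proof of Proposition 3.4

Let $\bar h=\sup_nh$ and $\Xi'=\sqrt{2\bar h/p}\;zz'^\top$, where $z\in\mathbb R^n$ and $z'\in\mathbb R^p$ are independent standard normal vectors. This signal has size $1/b$. Its strength tends to $2\bar h$, and its largest leverage is $O_P(\log p/p)$. It therefore defines a model in $\mathcal P_1$ with probability tending to one. We may condition on that event at the end.

*Step 1: graph statistics.* Let $G$ be a bipartite multigraph with $v$ vertices, none isolated, whose sides are labelled as rows and columns. Write $G_{ij}$ for its edge multiplicities, and define
$$U_G(X)=n^{-v/2}\sum_\iota\prod_{i,j}\mathrm{He}_{G_{ij}}(X_{\iota(i)\iota(j)}).$$
The sum is over injective assignments of row and column indices, and $\mathrm{He}_l$ is the monic Hermite polynomial.

Each coordinate of $Y$ is invariant under row and column permutations. It is therefore a linear combination of a constant and the $U_G$ with at most $2k$ edges. The product of the statistics of the components of $G$ equals $U_G$ plus a combination of statistics with fewer vertices and no more edges. By induction, $Y$ is a function of
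$$U=(U_G:\ G\text{ connected, with at most }2k\text{ edges}),$$
where each isomorphism class is listed once.

*Step 2: pure noise.* Expand a mixed moment of $U(E)$ over copies of the graphs. A nonzero term uses every occupied entry, and hence every occupied index, in at least two copies. Only terms using each index exactly twice survive the normalization.

In such a term, if two copies share a vertex, they share all edges at that vertex, with equal multiplicities. By connectedness, they coincide. The limiting moments are therefore given by Wick's formula. So $U(E)\Rightarrow N(0,\Sigma_0)$, with $\Sigma_0$ diagonal and positive definite.

Each $U_G(E)$ lies in a single Wiener chaos. For such asymptotically independent normal coordinates, $\nabla U\nabla U^\top$ converges in $L^2$ to the diagonal matrix of chaos orders times variances [19]. By (G3), the convergence of $U(E)$ holds in total variation.

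*Step 3: one component.* Use $\mathrm{He}_l(x+y)=\sum_i\binom li y^i\mathrm{He}_{l-i}(x)$. The difference $U_G(E+\Xi')-U_G(E)$ is a finite combination, with convergent coefficients, of terms
$$V_F=n^{-(v+|F|)/2}\sum_\iota\prod_iz_{\iota(i)}^{\deg_Fi}\prod_j(z'_{\iota(j)})^{\deg_Fj}\prod_{i,j}\mathrm{He}_{G_{ij}-F_{ij}}(E_{\iota(i)\iota(j)}).$$
Here $F$ is a nonempty sub-multiset of the edges. Let $v_*$ count the vertices of degree at least two whose edges all lie in $F$.

Consider a pair $(\iota,\iota')$ contributing to $\mathbb EV_F^2$. A vertex meeting an edge outside $F$ must have its $\iota$-image in the image of $\iota'$, by orthogonality of Hermite polynomials. The same holds for a vertex of degree one whose edge lies in $F$, because $z$ and $z'$ are centered. The pair thus uses at most $v+v_*$ indices, and
$$\mathbb EV_F^2\le Cn^{v_*-|F|}.$$

Counting edge ends gives $v_*\le|F|$. As $G$ is connected, equality forces $F=G$ to be a cycle, possibly a double edge. In that case $V_F$ converges to a constant in $L^2$, by the law of large numbers. In all other cases $V_F\to0$ in $L^2$.

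Hence $U(E+\Xi')-U(E)$ tends in $L^2$ to a constant vector $c$. By (G1) and (G3), $U(E+\Xi')\to N(c,\Sigma_0)$ in total variation. Therefore
$$\limsup d_{TV}(Y,Y')\le d_{TV}\{N(0,\Sigma_0),N(c,\Sigma_0)\}<1.\qquad∎$$
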